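# Monotone Relabeling by Counting

Claude

*Autonomous unpublished manuscript*

***Abstract*—A monotone relabeling assigns class labels to partially ordered data points so that a higher point never gets a lower label. Feelders showed that, for convex loss, minimum weight upper sets determine an optimal relabeling, as well as the interval of labels that each point can take in an optimal relabeling. We give a simpler proof of this theorem. Choose any minimum weight upper set at each threshold, and label each point by counting the chosen sets that contain it. The result is optimal, because the first $r$ terms of a nondecreasing sequence have the smallest sum of any $r$ terms. The rest of the theorem is read off from the case of equality. The proof does not modify an optimal solution, and it needs no lemma comparing the solutions at different thresholds.**

## I. Introduction

Ordinal data often come with the knowledge that better attribute values should not lead to a worse class. Observed labels may violate this rule, and one then wants to repair them at minimum loss. For $k$ classes and a convex loss, Feelders [5] gave an algorithm that does so with $k-1$ maximum flow computations. A second algorithm finds, for each point, all labels that occur in optimal repairs.

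Both algorithms solve a two-class problem at each threshold, so a correctness proof has to explain why the answers fit together. The usual proofs either move labels in an optimal solution, or show that the two-class solutions can be chosen nested. In this paper we add up the two-class solutions, whether they are nested or not. One chain of inequalities shows that every such sum is optimal and that every optimum is such a sum. Counting two-class decisions is a known device, notably from Li and Lin [12]. Our contribution is to derive the whole theorem from it.

Section II fixes notation and states the theorem. Section III contains the counting argument and treats the first algorithm, and section IV treats the intervals and the second algorithm. Section V compares the proof with earlier ones, and section VI concludes.

## II. Preliminaries

Let $(\mathcal X,\preceq)$ be a finite partially ordered set and let $k\ge 2$. A *relabeling* is a vector $\mathbf y\in\{1,\dots,k\}^{\mathcal X}$ with $y_i\le y_j$ whenever $i\preceq j$. It is *optimal* if it minimizes

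$$\mathcal H(\mathbf y)=\sum_{i\in\mathcal X}f_i(y_i)$$

among all relabelings, where the $f_i$ are given real functions. Subtracting constants, we assume $f_i(1)=0$.

A *threshold* is an integer $\ell\in\{1,\dots,k-1\}$. The *weights* of a point $i$ and of a set $S$ at threshold $\ell$ are

$$w_i(\ell)=f_i(\ell+1)-f_i(\ell),\qquad w_S(\ell)=\sum_{i\in S}w_i(\ell).$$

Our only assumption is that each $f_i$ is convex, that is,

$$w_i(1)\le w_i(2)\le\dots\le w_i(k-1). \tag{1}$$

In [5], $\mathcal X$ consists of the distinct attribute vectors, and up to a constant $f_i(c)=\sum_j n(\mathbf x_i,j)H(c,j)$. Here $n(\mathbf x_i,j)\ge0$ counts observations and the loss $H$ is convex in its first argument, so (1) holds.

A set $S\subseteq\mathcal X$ is an *upper set* if $i\in S$ and $i\preceq j$ imply $j\in S$. A *lower set* is the complement of an upper set. An upper set of minimum weight at threshold $\ell$ is called an *$\ell$-minimizer*.

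The following statement collects the results of sections III and IV of [5]. The two algorithms are restated below.

**Theorem (Feelders).**

*(a) For each $\ell$ there is a smallest minimum weight upper set $U^*(\ell)$ and a smallest maximum weight lower set $L^*(\ell)$. Here "smallest" means contained in all others.*

*(b) For each $\ell$, every optimal relabeling is greater than $\ell$ on $U^*(\ell)$ and at most $\ell$ on $L^*(\ell)$.*

*(c) There are a pointwise least optimal relabeling $\mathbf y^{\min}$ and a pointwise greatest one $\mathbf y^{\max}$. For each $\ell$, the first is at most $\ell$ outside $U^*(\ell)$, and the second is greater than $\ell$ outside $L^*(\ell)$.*

*(d) The labels that point $i$ takes in optimal relabelings are exactly the integers in $[y_i^{\min},y_i^{\max}]$.*

*(e) Algorithm 1 returns $\mathbf y^{\min}$, and Algorithm 2 returns $\mathbf y^{\min}$ and $\mathbf y^{\max}$. Each can be run with $k-1$ maximum flow computations.*

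We need two more notions. The *tally* of upper sets $A_1,\dots,A_{k-1}$ is the vector $\mathbf y$ with

$$y_i=1+|\{\ell: i\in A_\ell\}|.$$

It is a relabeling, since for $i\preceq j$ every $A_\ell$ that contains $i$ also contains $j$. The *level sets* of a relabeling $\mathbf z$ are the upper sets $T_\ell(\mathbf z)=\{i:z_i>\ell\}$. Point $i$ lies in $T_\ell(\mathbf z)$ exactly for $\ell=1,\dots,z_i-1$, so $\mathbf z$ is the tally of its level sets.

## III. A Counting Proof for the Relabeling Algorithm

**Proposition 1.** *There is a smallest $\ell$-minimizer $U^*(\ell)$ and a largest $\ell$-minimizer $V^*(\ell)$.*

*Proof:* If $A$ and $B$ are $\ell$-minimizers, then $A\cap B$ and $A\cup B$ are upper sets whose weights add up to $w_A(\ell)+w_B(\ell)$, so both are $\ell$-minimizers. Take the intersection and the union of all $\ell$-minimizers. □

Complementation turns minimum weight upper sets into maximum weight lower sets. This gives part (a), with $L^*(\ell)=\mathcal X\setminus V^*(\ell)$.

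The next proposition is the main step, and the only one that uses convexity.

**Proposition 2.** *If $A_\ell$ is any $\ell$-minimizer for each $\ell$, then the tally $\mathbf y$ of $A_1,\dots,A_{k-1}$ is optimal. Conversely, if $\mathbf z$ is optimal, then $T_\ell(\mathbf z)$ is an $\ell$-minimizer for each $\ell$.*

*Proof:* For every point $i$,

$$f_i(y_i)=\sum_{\ell<y_i}w_i(\ell)\ \le \sum_{\ell:\ i\in A_\ell}w_i(\ell), \tag{2}$$

because both sums have $y_i-1$ terms, and by (1) the first takes the smallest ones. Summing over $i$, we get for every relabeling $\mathbf z$

$$\mathcal H(\mathbf y)\ \le\ \sum_\ell w_{A_\ell}(\ell)\ \le\ \sum_\ell w_{T_\ell(\mathbf z)}(\ell)\ =\ \sum_i\sum_{\ell<z_i}w_i(\ell)\ =\ \mathcal H(\mathbf z). \tag{3}$$

The second inequality holds term by term, since $A_\ell$ is an $\ell$-minimizer. So $\mathbf y$ is optimal. If $\mathbf z$ is optimal too, then (3) holds with equality, so $w_{T_\ell(\mathbf z)}(\ell)=w_{A_\ell}(\ell)$ for each $\ell$. □

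Define $\mathbf y^{\min}$ as the tally of the sets $U^*(\ell)$, and $\mathbf y^{\max}$ as the tally of the sets $V^*(\ell)$. Both are optimal by Proposition 2. The next statement gives parts (b) and (c).

**Proposition 3.** *Every optimal $\mathbf z$ satisfies*

$$U^*(\ell)\subseteq T_\ell(\mathbf z)\subseteq V^*(\ell)\quad\text{for all }\ell, \tag{4}$$

*and $\mathbf y^{\min}\le\mathbf z\le\mathbf y^{\max}$. Moreover,*

$$T_\ell(\mathbf y^{\min})=U^*(\ell)\quad\text{and}\quad T_\ell(\mathbf y^{\max})=V^*(\ell)\quad\text{for all }\ell. \tag{5}$$

*Proof:* The inclusions (4) hold because $T_\ell(\mathbf z)$ is an $\ell$-minimizer. Taking tallies gives $\mathbf y^{\min}\le\mathbf z\le\mathbf y^{\max}$, and a strict inclusion at any threshold makes the corresponding two tallies differ. Taking $\mathbf z=\mathbf y^{\min}$ and $\mathbf z=\mathbf y^{\max}$ therefore gives (5). □

The algorithms of [5] discard points as they proceed, so we must check that this does not change the sets they find. If $R$ is an upper set of $\mathcal X$, then the upper sets of $(R,\preceq)$ are just the upper sets of $\mathcal X$ contained in $R$. Hence:

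> (∗) If an upper set $R$ contains an $\ell$-minimizer, then the minimum weight upper sets of $(R,\preceq)$ at threshold $\ell$ are exactly the $\ell$-minimizers contained in $R$.

**Algorithm 1** Relabel (after [5])

```
R ← X
for ℓ = 1 to k − 1 do
    U ← smallest minimum weight upper set of R at threshold ℓ
    give label ℓ to the points of R \ U
    R ← U
end for
give label k to the points of R
return the labels
```

Round $\ell$ starts with $R=\{i:y_i^{\min}\ge\ell\}$. This is clear for $\ell=1$. If it holds in round $\ell$, then by (5) the upper set $R$ contains $U^*(\ell)=\{i:y_i^{\min}>\ell\}$, so $U=U^*(\ell)$ by (∗). The round thus gives label $\ell$ to the points with $y_i^{\min}=\ell$ and keeps those with $y_i^{\min}\ge\ell+1$. By induction, the output is $\mathbf y^{\min}$.

As an example, take $k=3$, absolute error, and four points with $a\prec b\prec c$ and $d\prec c$. Table I gives the observed labels and the weights. The 1-minimizers are $\{c,d\}$ and $\{a,b,c,d\}$, and the 2-minimizers are $\{c\}$ and $\{a,b,c\}$. Neither of $A_1=\{c,d\}$ and $A_2=\{a,b,c\}$ contains the other, so they are not the level sets of any relabeling. Their tally nevertheless attains the optimal absolute error of 2.

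TABLE I. WEIGHTS AND OPTIMAL RELABELINGS IN THE EXAMPLE.

| point | observed label | $w_i(1)$ | $w_i(2)$ | $y_i^{\min}$ | tally of $A_1,A_2$ | $y_i^{\max}$ |
|---|---|---|---|---|---|---|
| $a$ | 3 | −1 | −1 | 1 | 2 | 3 |
| $b$ | 1 | 1 | 1 | 1 | 2 | 3 |
| $c$ | 3 | −1 | −1 | 3 | 3 | 3 |
| $d$ | 2 | −1 | 1 | 2 | 2 | 2 |

## IV. Computation of All Optimal Solutions

Since every relabeling is the tally of its level sets, Proposition 2 already describes all optimal relabelings. They are exactly the tallies of minimizers chosen independently, one at each threshold. Part (d) follows directly.

**Proposition 4.** *Point $i$ has label $r$ in some optimal relabeling if and only if $y_i^{\min}\le r\le y_i^{\max}$.*

*Proof:* Necessity is in Proposition 3. For sufficiency, replace $U^*(\ell)$ by $V^*(\ell)$ one threshold at a time. The resulting tallies are optimal and lead from $\mathbf y^{\min}$ to $\mathbf y^{\max}$. Each step raises the label of $i$ by 0 or 1, so no label is skipped. □

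**Algorithm 2** Intervals (after [5])

```
R ← X;  lo_i ← 1 and hi_i ← k for all i
for ℓ = 1 to k − 1 do
    U ← smallest minimum weight upper set of R at threshold ℓ
    L ← smallest maximum weight lower set of R at threshold ℓ
    lo_i ← ℓ + 1 for i ∈ U;  hi_i ← ℓ for i ∈ L
    R ← R \ L
end for
return lo, hi
```

Here round $\ell$ starts with $R=\{i:y_i^{\max}\ge\ell\}$. Again this is clear for $\ell=1$. If it holds in round $\ell$, then by (5) the upper set $R$ contains $V^*(\ell)$, and hence every $\ell$-minimizer. By (∗) and (5),

$$U=U^*(\ell)=\{i:y_i^{\min}>\ell\},\qquad L=R\setminus V^*(\ell)=\{i:y_i^{\max}=\ell\}.$$

Removing $L$ establishes the claim for the next round. Thus $\mathrm{lo}_i$ is updated exactly in the rounds $\ell<y_i^{\min}$, and ends at $y_i^{\min}$. Likewise $\mathrm{hi}_i$ is set to $y_i^{\max}$ if this is less than $k$, and otherwise stays at $k$.

It remains to compute $U$ and $L$. As in [5], this is done with the network of Picard [13]. Fix a round and write $w_i=w_i(\ell)$. Add a source $s$ and a sink $t$ to $R$, and use the arcs

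- $s\to i$ with capacity $-w_i$, if $w_i<0$;
- $i\to t$ with capacity $w_i$, if $w_i>0$;
- $i\to j$ with infinite capacity, if $i\prec j$.

The cut with source side $\{s\}\cup S$ has finite capacity exactly when $S$ is an upper set of $R$. Its capacity is then $w_S(\ell)+\sum_{i\in R}\max(-w_i,0)$, so minimum cuts correspond to minimum weight upper sets.

We now use the standard residual form of the max-flow min-cut theorem [6], [14]. In the residual network of any maximum flow, the nodes reachable from $s$ form the smallest source side of a minimum cut, and the nodes that can reach $t$ form the smallest sink side. In our network these sides are $\{s\}\cup U$ and $\{t\}\cup L$. One maximum flow per round therefore suffices for either algorithm. This completes part (e) and the proof of the theorem.

## V. Related Work

Parts (b) and (c) are a discrete form of the threshold theorem of Hochbaum and Queyranne [8]; see also Hochbaum [7]. Feelders [5] proves the statements about $U^*$ by two separate modifications of an optimal solution. The first raises labels inside $U^*(\ell)$ and reaches a contradiction. The second repeatedly lowers labels outside it. Each needs a sign estimate for the weight of the moved set, a use of convexity, and a check that the move preserves monotonicity. The statements about $L^*$ need the mirror arguments. Here the chain (3) and its case of equality replace all of these.

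The shortest earlier route to the full theorem that we know is the level set method. It was used for total variation by Darbon and Sigelle [3] and Chambolle and Darbon [1], and for isotonic regression by Jordan, Mühlemann and Ziegel [9]. It starts from the decomposition of the loss over level sets, which gives the two equalities in (3) and which we take from that literature. The description of optima by their level sets is also known from there.

That method then has to show that the minima at all thresholds can be attained together. For this it proves a comparison lemma in the manner of Topkis [16]: if $A$ and $B$ are minimizers at thresholds $\ell<\ell'$, then so are $A\cup B$ and $A\cap B$, respectively. It uses the lemma to select a nested family, and builds a solution from that family. Our proof omits both the lemma and the selection. In their place stands (2), which concerns $k-1$ numbers at a single point and involves neither the partial order nor optimality. Proposition 2 does not even depend on Proposition 1, and the nesting of the sets $U^*(\ell)$ is a by-product of (5).

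Chatterjee and Ghoshal [2] recently obtained min-max formulas for the extreme solutions of real-valued isotonic regression with convex loss. Their route passes through a reduction to total variation denoising on graphs.

The counting step has close precedents. Li and Lin [12] predict a rank by counting the positive answers of binary classifiers. For convex costs they bound its cost by the weighted binary errors, even when the answers are inconsistent. Inequality (2) is essentially their bound, written with signed weights. Monotone relabeling was reduced to $k-1$ threshold problems by Dykstra et al. [4] for absolute error, and by Kotłowski and Słowiński [10], [11] for linear loss.

The recent preprint [17] treats a total variation problem with a weighted absolute error term, and states that arbitrary optimal solutions of its level problems combine into an optimum. It obtains nested solutions from a separate lemma based on submodularity (its Lemma 6.3). We therefore claim neither the tally nor inequality (2) as new. What we add is the observation that (2) and the case of equality in (3) yield the whole relabeling theorem for every convex loss, nesting included.

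Finally, Stegeman and Feelders [15] study the structure, enumeration and sampling of all optimal relabelings. We do not improve on their algorithms.

## VI. Conclusion

We have proved Feelders' relabeling theorem for all finite partial orders and all convex losses, including the label intervals and the correctness of both algorithms. Convexity is used once, to compare two sums with the same number of terms. The only outside result used is the max-flow min-cut theorem, and it is needed only for the number of flow computations.

The proof also shows that, when any optimal relabeling will do, the $k-1$ threshold problems can be solved independently, with ties broken arbitrarily, and their answers added. Every optimum arises in this way and no suboptimal relabeling does, although different choices may give the same tally.
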